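\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OL}{\mathcal{O}_{*}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sm}{\mathsf{m}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{center}
{\Large\textbf{Bayesian Estimation Below the Monte Carlo Cost for\\[3pt] Partially Observed Time-Changed SDEs with Lipschitz Coefficients}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
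\end{center}

\begin{abstract}
We study the cost of computing posterior expectations of static parameters for a partially observed SDE that is time-changed by an inverse subordinator. The coefficients and the observation density are only Lipschitz, and the noise may be degenerate. For this problem Zhao and Jasra state a cost of $\cO(\epsilon^{-2}\log(\epsilon)^2)$ for a mean square error of $\cO(\epsilon^2)$. We show that the exponent two can be lowered. If the model is also Lipschitz in the parameter, and the prior and the clock have known laws that satisfy mild conditions, then a total cost of $\cO(\epsilon^{-2+1/(39d)})$ suffices. Here $d$ is the dimension of the state plus that of the parameter. Every algorithm needs a cost of order at least $\epsilon^{-2+4/(d+2)}$, so the optimal exponent is $2-\Theta(1/d)$, for any number of observations. Without the extra conditions our method costs $\cO(\epsilon^{-2})$, which is then optimal. The main tool is a derivative-free discretization whose consecutive levels can be coupled with variance $\cO(h^{13/12})$ at cost $\cO(h^{-1})$, in every dimension.
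\end{abstract}

\section{Introduction}

A diffusion that is run on the clock of an inverse subordinator alternates between motion and periods of rest. Such time-changed stochastic differential equations (SDEs) are standard models of trapping in physics \cite{MK} and finance \cite{Mag}. For many subordinators the clock can be simulated exactly \cite{BCT,GLM}, but the SDE itself usually has to be discretized.

We consider Bayesian estimation of static parameters from noisy, discrete-time observations of such a process. Zhao and Jasra \cite[Theorem 4.1]{ZJ} use multilevel Monte Carlo \cite{Giles} with particle Markov chain Monte Carlo, following \cite{JKLZ}. Their theorem gives a mean square error (MSE) of $\cO(\epsilon^2)$ at a cost of $\cO(\epsilon^{-2}\log(\epsilon)^2)$. It assumes Lipschitz coefficients, a Lipschitz observation density that is bounded above and below, uniformly ergodic chains started in stationarity, and a weak error of order one. Their grid is in physical time. On such a grid, with step $\Delta$ and an $\alpha$-stable clock, the mean square Euler error can be as large as $\Delta^\alpha$ \cite{BJK,ZG}, so we work in operational time and use none of their estimates.

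The same cost remains the benchmark in recent work on ordinary diffusions \cite{SNJ}. The logarithm can be removed when there is more structure: a scheme of higher strong order \cite{DHJRW}, smooth coefficients and antithetic sampling \cite{GS}, or exact simulation for uniformly elliptic equations with bounded, continuously differentiable coefficients \cite{BJL}. All of these stop at $\epsilon^{-2}$. Exponents below two are known for smooth models \cite{BHNU} and for a constant, non-degenerate diffusion matrix \cite{PR}. For Lipschitz functionals of the whole path the exponent two is optimal \cite{CDMR}.

Our main result is that, for the posterior problem with Lipschitz and possibly degenerate coefficients, the exponent two is not optimal. If the dependence on the parameter is Lipschitz and the laws of the prior and the clock are known, as made precise in (A3) below, we achieve an MSE of $\cO(\epsilon^2)$ at cost $\cO(\epsilon^{-2+1/(39d)})$. This counts all arithmetic, not only evaluations of the model. We know of no earlier algorithm with a total cost exponent below two in this generality, even without a time change. A lower bound shows that the gain in the exponent has the correct order in $d$. As a by-product we obtain the cost $\cO(\epsilon^{-2})$ without (A3). Neither result assumes ergodicity, a weak error rate or a lower bound on the observation density.

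The method has three ingredients.
\begin{enumerate}
\item We add to the Euler step a noisy, unbiased estimate of the conditional mean of its error, and we restore the missing covariance by a Gaussian vector. Gaussian replacement of L\'evy areas is due to Wiktorsson \cite{Wik} and Davie \cite{Davie}, for smooth coefficients. The new point is an inequality showing that the noise of the estimate is dominated, in every direction and up to a lower order term, by noise that the SDE itself contains. This is why our rate does not depend on the dimension.
\item To couple two levels we turn a sum of centred vectors of unknown law into an exactly Gaussian vector, in linear time. The procedure runs Lindeberg's argument backwards. It uses linear tilts as in stochastic localization \cite{CE}, and it is related to the martingale embeddings of \cite{EMZ}.
\item We subtract a smooth surrogate model with a finite-state clock, whose expectation is computed deterministically. This is the classical separation of the main part \cite{Bak}.
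\end{enumerate}

Section \ref{sec:problem} states the problem and Section \ref{sec:method} describes the algorithms. The theorems are in Section \ref{sec:theory} and the proofs are in Appendix \ref{app}.

\section{Problem formulation}\label{sec:problem}

\subsection{Model}

Let $B$ be a standard Brownian motion in $\R^{m}$, let $D$ be a strictly increasing subordinator and set $L_t=\inf\{s\ge0:D_s>t\}$. The parameter $\theta\in\Theta\subset\R^{d_\theta}$ has prior $\overline\pi$, and $X_0$ has law $\mu_\theta$ given $\theta$. The pair $(\theta,X_0)$ and the processes $B$ and $D$ are independent. The latent process takes values in $\R^m$ and solves
\begin{equation}\label{eq:sde}
dX_t=a_\theta(X_t)\,dL_t+\sigma_\theta(X_t)\,dB_{L_t}.
\end{equation}
We put $d=d_\theta+m\ge2$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. All model functions are jointly measurable, and $K\ge1$ is a known constant.

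\begin{itemize}
\item[\textbf{(A1)}] For all $\theta,x,x'$,
\[
|a_\theta(x)-a_\theta(x')|+|\sigma_\theta(x)-\sigma_\theta(x')|\le K|x-x'|,\qquad |a_\theta(0)|+|\sigma_\theta(0)|\le K.
\]
\end{itemize}

Data $y_1,\dots,y_T$ are recorded at times $1,\dots,T$. They are conditionally independent with densities $G_\theta(X_k,y_k)$.

\subsection{Bayesian Parameter Estimation}

For measurable $\varphi:\Theta\to[-K,K]$ set
\[
\Psi=\varphi(\theta)\prod_{k=1}^TG_\theta(X_k,y_k),\qquad \sm(\varphi)=\E[\Psi],\qquad \pi(\varphi)=\frac{\sm(\varphi)}{\sm(1)}.
\]
The objective is to estimate the posterior expectation $\pi(\varphi)$.

We use the real number model of cost. One unit is charged for an arithmetic operation, a comparison, a rounding, an elementary function, the diagonalization of a symmetric $m\times m$ matrix, a uniform or Gaussian random number, or an evaluation of a model function. Costs are expected costs.

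\begin{itemize}
\item[\textbf{(A2)}]
\begin{enumerate}
\item Each $G_\theta(\cdot,y_k)$ is $K$-Lipschitz with values in $[0,K]$, and $\sm(1)>0$.
\item $\E|X_0|^2<\infty$.
\item $(\theta,X_0)$ and $(L_1,\dots,L_T)$ can be sampled at finite cost.
\end{enumerate}
\end{itemize}

Assumptions (A1--2) correspond to the conditions of \cite{ZJ} on the coefficients, the observation density, the initial law and the clock. To go below $\epsilon^{-2}$ we add the following.

\begin{itemize}
\item[\textbf{(A3)}]
\begin{enumerate}
\item $\varphi$ is $K$-Lipschitz, and $|F_\theta(x)-F_{\theta'}(x)|\le K(1+|x|)|\theta-\theta'|$ when $F_\theta$ is any of $a_\theta$, $\sigma_\theta$, $G_\theta(\cdot,y_k)$.
\item $(\theta,X_0)=\Phi(V)$ for a given $K$-Lipschitz map $\Phi:\R^d\to\Theta\times\R^m$ and a random vector $V$ with $\E|V|^8<\infty$.
\item $\E[L_k-L_{k-\delta}]\le K\delta$ for $k\in\{1,\dots,T\}$ and $\delta\in(0,1/2]$.
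\item The laws of $V$ and of $(L_t,D_{L_t})$, $t\in(0,1]$, are known: at bounded cost one can sample them and evaluate the probability of a rectangle.
\end{enumerate}
\end{itemize}

For the $\alpha$-stable clock, item 3 follows from $\E L_t=t^\alpha/\Gamma(1+\alpha)$. A sampler for item 4 is given in \cite{GLM}. The rectangle probabilities are explicit integrals of the stable density, which we treat as values of a special function; they depend on neither the data nor the coefficients. Thus (A1--3) cover the sub-diffusive Black--Scholes model of \cite{ZJ}, with the Gaussian priors truncated to a compact box on which the observation variance is positive.

\section{Methodology}\label{sec:method}

\subsection{On the Inverse Subordinator}\label{sec:clock}

Let $Z$ solve $dZ_s=a_\theta(Z_s)ds+\sigma_\theta(Z_s)dB_s$ with $Z_0=X_0$. Then $X_t=Z_{L_t}$ by \cite[Theorem 4.2]{Kob}, so only the durations $\ell_k=L_k-L_{k-1}$ are needed. We cut $\ell_k$ into \emph{pieces} of lengths $\min\{1,(\ell_k-i)_+\}$, $i=0,1,\dots$ A piece of length $t$ is an SDE over unit time with coefficients $(ta_\theta,\sqrt t\sigma_\theta)$. Pieces of length zero do nothing.

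The Laplace exponent $\phi$ of $D$ is unbounded, and $\PP(L_T>s)\le\PP(D_s\le T)\le e^{uT-s\phi(u)}$ for all $u>0$. Hence
\begin{equation}\label{eq:exp}
\E[e^{cL_T}]<\infty\quad\text{for every }c>0.
\end{equation}

Under (A3) we also use a rounded clock. Let $1/r$ be an integer and let $\rho=r^4\le1/(2T)$. Start from $\hat L_0=\hat D_0=0$. If $\hat D_{k-1}\ge k$, set $(\hat L_k,\hat D_k)=(\hat L_{k-1},\hat D_{k-1})$. Otherwise set
\[
\hat L_k=\inf\{s>\hat L_{k-1}:D_s-D_{\hat L_{k-1}}>k-\hat D_{k-1}\},\qquad
\hat D_k=\hat D_{k-1}+\rho\big\lceil (D_{\hat L_k}-D_{\hat L_{k-1}})/\rho\big\rceil .
\]
Let $\tilde\ell_k$ be $\hat L_k-\hat L_{k-1}$, rounded down to a multiple of $r^2$ and capped at $1/r$. By the strong Markov property, $(\hat D_k\wedge T,\tilde\ell_k)$ is a Markov chain on a finite set. Its transition probabilities depend on the previous state only through $\hat D_{k-1}\wedge T$, and they are rectangle probabilities as in (A3).

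\subsection{Time Discretization}\label{sec:scheme}

Let $W$ be a standard Brownian motion in $\R^m$ and let $g:\R^m\to\R^{p\times m}$ be Lipschitz. Given $\Delta\in\R^m$, take $u$ uniform on $(0,1)$ and an independent $\sN\sim\cN(0,I)$, and set
\[
t=1-u^2,\qquad P=t\Delta+u\sqrt t\,\sN,\qquad \bar P=2(u\Delta-\sqrt t\,\sN).
\]
The Brownian bridge to $\Delta$ has drift $(\Delta-W_t)/(1-t)$, so the substitution $t=1-u^2$ gives
\begin{equation}\label{eq:bridge}
\E\Big[\int_0^1g(W_t)dW_t\,\Big|\,W_1=\Delta\Big]
=\int_0^1\E\Big[g(W_t)\frac{\Delta-W_t}{1-t}\,\Big|\,W_1=\Delta\Big]dt=\E[g(P)\bar P].
\end{equation}
Suppose that $g(0)=0$. With $\mathsf e_1,\dots,\mathsf e_m$ the standard basis, put $g^\circ(w)=g(w)-\sum_jg(\mathsf e_j)w_j$ and
\begin{equation}\label{eq:corr}
\widehat c(g,\Delta)=\frac12\sum_{j=1}^m g(\mathsf e_j)\big((\Delta\cdot\mathsf e_j)\Delta-\mathsf e_j\big)+\frac1J\sum_{j=1}^Jg^\circ(P_j)\bar P_j .
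\end{equation}
Here the $(P_j,\bar P_j)$ are independent copies of $(P,\bar P)$ given $\Delta$. The integer $J$ depends only on $m$ and is fixed in Lemma \ref{lem:dom}. The first sum is the value of \eqref{eq:bridge} for the linear function $g-g^\circ$. Hence $\widehat c$ is an unbiased estimate of \eqref{eq:bridge}. It is linear in $g$, and it is exact when $g$ is linear.

We now approximate $\int_0^nf(W_t)dW_t$ for Lipschitz $f:\R^m\to\R^{p\times m}$. For $i\in\{1,\dots,n\}$ set
\[
\Delta_i=W_i-W_{i-1},\quad g_i=f(W_{i-1}+\cdot)-f(W_{i-1}),\quad \widehat c_i=\widehat c(g_i,\Delta_i),\quad A_i=f(W_{i-1})\Delta_i+\widehat c_i,
\]
with fresh auxiliary variables for each $i$. Let $\Xi_0,\dots,\Xi_n$ be independent copies of a Brownian motion evaluated at an independent uniform time in $(0,1)$, and let $\zeta\sim\cN(0,I_p)$ be independent of everything else. Define
\begin{equation}\label{eq:I}
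\Gamma(f)=\sum_{i=1}^n\big\{g_i(\Xi_i)g_i(\Xi_i)^\top-\widehat c_i\widehat c_i^{\,\top}\big\},\qquad
\cI_n(f;\omega)=\sum_{i=1}^nA_i+\Gamma(f)_+^{1/2}\zeta .
\end{equation}
The subscripts $\pm$ denote the positive and negative parts of a symmetric matrix. The symbol $\omega$ collects all the random inputs, and its law does not depend on $f$. By the It\^o isometry, $\Gamma(f)$ estimates the covariance that $\sum_iA_i$ lacks.

At level $l\ge2$ put
\[
n=2^l,\qquad \tau=4^{-l},\qquad h=h_l=\tau/n=8^{-l},\qquad v_l=hn^{-1/4}=h^{13/12}.
\]
For coefficients $(a,\sigma)$, one \emph{block} of length $\tau$ is the map
\begin{equation}\label{eq:block}
S_l(x;\omega)=x+\tau a\big(x+\sqrt\tau\sigma(x)\Xi_0\big)+h\,\cI_n(f^l_x;\omega),\qquad f^l_x(w)=h^{-1/2}\sigma\big(x+\sqrt h\sigma(x)w\big).
\end{equation}
The drift is randomized in the spirit of \cite{KW}. A piece is simulated by $1/\tau$ independent blocks, at cost $\cO(h^{-1})$. Applying this to all pieces gives the level $l$ approximation $\Psi^l$ of $\Psi$.

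\subsection{Sampling Algorithms}\label{sec:coupling}

Algorithm \ref{alg:gauss} takes the values of independent, bounded, centred vectors, whose laws need not be known. It returns an exactly Gaussian vector which usually equals their sum plus a Gaussian remainder. Step 3 is the usual rejection construction of a maximal coupling \cite{Tho}.

\begin{algorithm}[ht]
\caption{Exact Gaussian completion of a sum.}\label{alg:gauss}
Input: $\xi_1,\dots,\xi_n$ with $|\xi_i|\le b$; a matrix $H\succeq\lambda I$, where $\beta:=b/\sqrt\lambda\le1/2$; a vector $\sN\sim\cN(0,I)$.
\begin{enumerate}
\item Set $s_0=0$, $H_0=H$. For $i=1,\dots,n$, reset $\xi_i$ to $0$ unless $H_{i-1}\succeq\lambda I$, and then set
\[
s_i=s_{i-1}+\xi_i,\qquad H_i=H_{i-1}-\xi_i\xi_i^\top,\qquad \eta_i=H_{i-1}^{-1/2}\xi_i .
\]
\item Let $\phi_i$ be the $\cN(s_i,H_i)$ density. With $y=H_{i-1}^{-1/2}(z-s_{i-1})$, let
\[
\psi_i(z)=\phi_{i-1}(z)\big(1+\eta_i\cdot y\,\one\{|y|\le1/\beta\}\big).
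\]
\item Set $z_n=s_n+H_n^{1/2}\sN$. For $i=n,\dots,1$, set $z_{i-1}=z_i$ with probability $1\wedge(\psi_i/\phi_i)(z_i)$. Otherwise draw $z\sim\psi_i$ repeatedly, accept it with probability $(1-\phi_i(z)/\psi_i(z))_+$, and let $z_{i-1}$ be the first accepted draw.
\item Return $z_0$.
\end{enumerate}
\end{algorithm}

One block at level $l$ covers four blocks at level $l+1$, each with $2n$ steps. Let $\omega_1,\dots,\omega_4$ be their inputs and let $\zeta_1,\dots,\zeta_4$ be the final Gaussian vectors in these inputs. Their Brownian increments, divided by $\sqrt8$ and concatenated, define $W$ on the grid of mesh $1/8$ in $[0,n]$. The fine approximation of $\int_0^nf(W_t)dW_t$ is
\[
\cI_n'(f)=\frac18\sum_{j=1}^4\cI_{2n}(f_j;\omega_j)=\sum_{i=1}^nF_i+\sum_{j=1}^4(\Gamma_j)_+^{1/2}\zeta_j,\qquad f_j(w)=\sqrt8\,f\big(W_{(j-1)n/4}+w/\sqrt8\big).
\]
Here $\Gamma_j=\Gamma(f_j)/64$ is computed from $\omega_j$, and $F_i$ collects the eight rescaled terms of type $A$ that belong to $[i-1,i]$.

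Let $f$ be $1$-Lipschitz. Let $A_i^*$ be a copy of $A_i$ with the same $W$ and fresh auxiliary variables, and set
\[
\xi_i=F_i-A_i^*,\qquad \xi_i'=A_i-A_i^* .
\]
We need bounded versions of these vectors. Given $W_0,\dots,W_n$, write $\xi_i=\xi_i(\mathbf u_i)$. Here $\mathbf u_i$ is a standard Gaussian vector of fixed dimension, which generates the intermediate points of $W$ and the auxiliary variables of $F_i$ and $A_i^*$. Adding a constant to $f$ does not change $\xi_i$, so $|\xi_i(\mathbf u)|\le C(1+|\Delta_i|^2+|\mathbf u|^2)$. Let $\gamma_s$ be the $\cN(0,sI)$ density, draw $\mathbf u_i'\sim\gamma_2$, put $R=\log n$ and define
\begin{equation}\label{eq:trunc}
\bar\xi_i=\one\{|\Delta_i|\le R\}\Big(\xi_i(\mathbf u_i)\one\{|\mathbf u_i|\le R\}+\frac{\gamma_1(\mathbf u_i')}{\gamma_2(\mathbf u_i')}\,\xi_i(\mathbf u_i')\one\{|\mathbf u_i'|>R\}\Big).
\end{equation}
Then $|\bar\xi_i|\le b:=C_1\log(n)^2$, with $C_1$ depending only on $m$. We also set $\bar\xi_i'=\xi_i'\one\{|\xi_i'|\le b\}$.

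\begin{algorithm}[ht]
\caption{Coupled inputs $(\omega,\omega_{1:4})$ for a $1$-Lipschitz $f:\R^m\to\R^{m\times m}$.}\label{alg:couple}
\begin{enumerate}
\item Draw $\omega_{1:4}$ except for $\zeta_{1:4}$. Take the increments $\Delta_i$ of $\omega$ from the resulting $W$, and draw the rest of $\omega$ independently, except for $\zeta$.
\item Set $\lambda=n^{3/4}$. If $b>\sqrt\lambda/2$, draw $\zeta,\zeta_{1:4}$ independently and stop.
\item Set $H=\Gamma(f)_++2\lambda I$ and $H'=\sum_j(\Gamma_j)_++2\lambda I$, and draw $\sN\sim\cN(0,I)$. Run Algorithm \ref{alg:gauss} on $(\bar\xi_{1:n},H,\sN)$ to get $z$, and on $(\bar\xi'_{1:n},H',\sN)$ to get $z'$.
\item Set $\zeta=H^{-1/2}z$. Draw $(\zeta_1,\dots,\zeta_5)$ from the standard Gaussian law conditioned on the linear constraint $\sum_{j=1}^4(\Gamma_j)_+^{1/2}\zeta_j+\sqrt{2\lambda}\,\zeta_5=z'$.
\end{enumerate}
\end{algorithm}

A coupled pair $(\Psi^{l},\Psi^{l+1})$ shares $\theta$, $X_0$ and the durations. At the start of each coarse block, with the fine chain at $x'$, we run Algorithm \ref{alg:couple} on $f^l_{x'}/\{K^2(1+|x'|)\}$. The coarse chain then uses $\omega$ and the fine chain uses $\omega_{1:4}$.

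\subsection{A Surrogate Model}\label{sec:surrogate}

Assume (A3) and let $r$ be as in Section \ref{sec:clock}. Round each coordinate of $V$ down to $r\mathbb Z$ and clip it to $[-1/r,1/r]$. Call the result $\tilde V$ and set $(\tilde\theta,\tilde X_0)=\Phi(\tilde V)$.

Put $j_0=8d+6$. Let $\mathsf b$ be a centred tensor-product cardinal B-spline on $\R^m$ of class $C^{j_0+1}$. It is non-negative, piecewise polynomial and compactly supported, and its integer translates sum to one. When $F$ is any of $a_{\tilde\theta}$, $\sigma_{\tilde\theta}$, $G_{\tilde\theta}(\cdot,y_k)$, define
\begin{equation}\label{eq:spline}
F^r(x)=\min\{1,(2-r|x|)_+\}F(x),\qquad \tilde F(x)=\sum_{\mathbf i\in\mathbb Z^m}F^r(r\mathbf i)\,\mathsf b(x/r-\mathbf i).
\end{equation}
This gives functions $\tilde a,\tilde\sigma,\tilde G_k$, each of which can be evaluated at bounded cost. Let $\tilde Z$ solve the SDE with coefficients $(\tilde a,\tilde\sigma)$ from $\tilde X_0$, and set
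\[
\tilde\Psi=\varphi(\tilde\theta)\prod_{k=1}^T\tilde G_k\big(\tilde Z_{\tilde\ell_1+\dots+\tilde\ell_k}\big).
\]
The approximations $\tilde\Psi^l$ and their couplings are defined as above, with $K$ replaced by a fixed multiple of itself. The pair $(\Psi^l,\tilde\Psi^l)$ is sampled from the same $V$, the same subordinator and the same inputs in corresponding pieces. In Lemma \ref{lem:galerkin} we compute a deterministic approximation $\mathsf c_r$ of $\E\tilde\Psi$ by a Fourier--Galerkin method.

\subsection{Bayesian Estimation}

Let $\langle\,\cdot\,\rangle_N$ denote an average of $N$ independent copies; different averages are independent. Choose levels $2\le l_0\le l_1$ and sample sizes $N_l$. The \emph{basic} estimator of $\sm(\varphi)$ is
\[
\widehat\sm(\varphi)=\langle\Psi^{l_0}\rangle_{N_{l_0}}+\sum_{l=l_0+1}^{l_1}\langle\Psi^l-\Psi^{l-1}\rangle_{N_l}.
\]
The \emph{controlled} estimator is
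\[
\widehat\sm(\varphi)=\mathsf c_r+\langle\Psi^{l_0}-\tilde\Psi^{l_0}\rangle_{N_{l_0}}+\sum_{l=l_0+1}^{l_1}\Big\{\langle\Psi^l-\Psi^{l-1}\rangle_{N_l}-\langle\tilde\Psi^l-\tilde\Psi^{l-1}\rangle_{N_l}\Big\}.
\]
In both cases $\widehat\pi(\varphi)$ is $\widehat\sm(\varphi)/\widehat\sm(1)$ clipped to $[-K,K]$, or zero if $\widehat\sm(1)\le0$.

\section{Theoretical Results}\label{sec:theory}

\begin{theorem}\label{thm:main}
Assume (A1--2). There exist $C<\infty$ and $r_0>0$ such that the following hold for all $l_0$, $l_1$ and $N_{l_0},\dots,N_{l_1}$.
\begin{enumerate}
\item If (A3) holds and $r\le r_0$, the controlled estimator costs at most $C(r^{-11d}+\sum_{l=l_0}^{l_1}N_lh_l^{-1})$ and
\[
\E\big[(\widehat\pi(\varphi)-\pi(\varphi))^2\big]\le C\Bigg(\frac{r^2+h_{l_0}^{13/12}}{N_{l_0}}+\sum_{l=l_0+1}^{l_1}\frac{h_l^{13/12}}{N_l}+h_{l_1}^{13/12}+r^{12d}\Bigg).
\]
In particular it achieves an MSE of $\cO(\epsilon^2)$ at a cost of $\cO\big(\epsilon^{-2+1/(39d)}\big)$.
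\item The basic estimator costs at most $C\sum_{l=l_0}^{l_1}N_lh_l^{-1}$ and
\[
\E\big[(\widehat\pi(\varphi)-\pi(\varphi))^2\big]\le C\Bigg(\frac1{N_{l_0}}+\sum_{l=l_0+1}^{l_1}\frac{h_l^{13/12}}{N_l}+h_{l_1}^{13/12}\Bigg).
\]
In particular it achieves an MSE of $\cO(\epsilon^2)$ at a cost of $\cO(\epsilon^{-2})$.
\end{enumerate}
\end{theorem}

The parameters are chosen as follows, for small $\epsilon$. In part 1 take $1/r=\lceil\epsilon^{-1/(6d)}\rceil$ and let $l_0$ be the first level with $v_l\le r^2$. In part 2 take $l_0=2$. In both parts let $l_1$ be the first level with $v_l\le\epsilon^2$, and take $N_l=\lceil\epsilon^{-2}v_l2^{(l-l_0)/8}\rceil$. Both MSE bounds are then $\cO(\epsilon^2)$. Since $v_l/h_l=2^{-l/4}=v_l^{1/13}$,
\begin{equation}\label{eq:cost}
\sum_{l=l_0}^{l_1}N_lh_l^{-1}\le C\big(\epsilon^{-2}v_{l_0}^{1/13}+\epsilon^{-24/13}\big).
\end{equation}
In part 1 we have $v_{l_0}^{1/13}\le r^{2/13}\le\epsilon^{1/(39d)}$ and $r^{-11d}=\cO(\epsilon^{-11/6})$. This gives the stated costs.

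The next result adapts the argument of Bakhvalov \cite{Bak}.

\begin{theorem}\label{thm:lower}
Fix $T$ and a clock that satisfies (A3). Let $(\theta,X_0)$ be uniform on $[-1,1]^d$ and let $\varphi(\theta)=\theta_1$. Consider a randomized, adaptive algorithm that accesses $a$, $\sigma$ and $G$ by point evaluations. There is $c>0$ such that the following hold for all small $\epsilon$.
\begin{enumerate}
\item If its MSE is at most $\epsilon^2$ on all models that satisfy (A1--3) and $1/4\le G\le3/4$, then on one of them it makes at least $c\epsilon^{-2+4/(d+2)}$ evaluations in expectation.
\item If its MSE is at most $\epsilon^2$ on all models that satisfy (A1--2) and $1/4\le G\le3/4$, then on one of them it makes at least $c\epsilon^{-2}$ evaluations in expectation.
\end{enumerate}
\end{theorem}

Thus under (A1--3) the optimal exponent lies between $2-4/(d+2)$ and $2-1/(39d)$. Part 2 shows that some regularity in $\theta$ is necessary for any exponent below two. We have not optimized the number $39$, and the exact exponent remains open. The constant $C$ may grow exponentially in $T$ and faster in $d$. The results are asymptotic, and we make no claim about performance at moderate accuracy.

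\appendix

\section{Proofs of the Main Results}\label{app}

\subsection{Conventions}

The constant $C$ may change from line to line. It never depends on $n$, $l$, $r$, $\theta$, the sample sizes or a starting point. For a random vector or matrix $Y$ we write $Y=\OL(c)$ if $\E|Y|^q\le C_qc^q$ for every $q\ge1$. By Burkholder's inequality, a sum of $n$ martingale differences that are $\OL(c)$ is $\OL(c\sqrt n)$.

We use two matrix inequalities. For $X,Y\succeq0$, by \cite[Theorem X.1.1]{Bha},
\begin{equation}\label{eq:sqrt}
\|X^{1/2}-Y^{1/2}\|^2\le\|X-Y\|.
\end{equation}
For matrices $X,Y$ of the same shape, by \cite{AY},
\begin{equation}\label{eq:AY}
|(XX^\top)^{1/2}-(YY^\top)^{1/2}|^2\le2|X-Y|^2.
\end{equation}

\subsection{Technical Results for One Block}

\begin{lem}\label{lem:gauss}
In Algorithm \ref{alg:gauss}, let $H$ be deterministic, let $\xi_1,\dots,\xi_n,\sN$ be independent and let $\E\xi_i=0$. Then $z_0\sim\cN(0,H)$ and the cost is $\cO(n)$. With $Q=\sum_i\xi_i\xi_i^\top$,
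\[
\PP\Big(H-Q\succeq\lambda I,\ z_0\ne\sum_i\xi_i+(H-Q)^{1/2}\sN\Big)\le C\beta\log\frac{2\|H\|}{\lambda}+Cne^{-1/(4\beta^2)}.
\]
\end{lem}

\begin{proof}
The reset in step 1 is predictable, so the $\xi_i$ remain martingale differences. We have $|\eta_i|\le\beta$ and $H_i\succeq\frac34\lambda I$. The tilt $\eta_i\cdot y\,\one\{|y|\le1/\beta\}$ is odd in $y$, bounded by one and linear in $\xi_i$. Hence $\psi_i$ is a probability density, $\psi_i\le2\phi_{i-1}$, and
\begin{equation}\label{eq:mart}
\E[\psi_i(z)\mid\xi_{1:i-1}]=\phi_{i-1}(z).
\end{equation}

We claim that $z_i$ has density $\phi_i$ given $\xi_{1:i}$. This is true for $i=n$. If it is true for $i$, then step 3 is a maximal coupling of $\phi_i$ and $\psi_i$, so $z_{i-1}$ has density $\psi_i$ given $\xi_{1:i}$. By \eqref{eq:mart} the claim holds for $i-1$. In particular $z_0\sim\cN(0,H)$.

Let $\delta_i$ be the total variation distance between $\phi_i$ and $\psi_i$. Given $\xi_{1:i}$, the rejection loop is entered with probability $\delta_i$, and it then takes $1/\delta_i$ draws on average. A draw from $\psi_i$ has bounded cost because $\psi_i\le2\phi_{i-1}$. The total cost is therefore $\cO(n)$.

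In the variable $y$, the density $\phi_i$ is that of $\cN(\eta_i,I-\eta_i\eta_i^\top)$. The map from $e\in[0,1/2]$ to the $\cN(e,1-e^2)$ density is smooth with values in $L^1(\R)$. At $e=0$ its first derivative is $y\gamma_1(y)$. Its second derivative vanishes, because the contributions $\gamma_1''$ of the mean and $-\gamma_1''$ of the variance cancel. Apply this in the direction of $\eta_i$ and add the effect of the indicator, to get $\delta_i\le C|\eta_i|^3+Ce^{-1/(4\beta^2)}$. Since $\det H_i=(1-|\eta_i|^2)\det H_{i-1}$,
\[
\sum_i|\eta_i|^3\le\beta\sum_i|\eta_i|^2\le\beta\log\frac{\det H}{\det H_n}\le C\beta\log\frac{2\|H\|}\lambda .
\]
Finally $\PP(z_0\ne z_n)\le\sum_i\E\delta_i$, and no reset occurs when $H-Q\succeq\lambda I$.
\end{proof}

For the next lemma let $f:\R^m\to\R^{p\times m}$ be $1$-Lipschitz, and consider one unit step of $W$ started at $w$. Set
\[
\mathsf I=\int_0^1f(W_t)dW_t,\qquad \bar{\mathsf I}=\E[\mathsf I\mid W_1],\qquad \bar{\mathsf I}'=\E[\mathsf I\mid W_{1/8},W_{2/8},\dots,W_1].
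\]
Let $A$ and $F$ be the coarse and fine terms for this step. By \eqref{eq:bridge}, their means over the auxiliary variables are $\bar{\mathsf I}$ and $\bar{\mathsf I}'$. Define the following functions of $w$:
\[
U=\Cov(\mathsf I-\bar{\mathsf I}),\quad U'=\Cov(\mathsf I-\bar{\mathsf I}'),\quad E=\Cov(A-\bar{\mathsf I}),\quad E'=\Cov(F-\bar{\mathsf I}'),
\]
and $\cQ=U'-E'-2E$. They are unchanged when a constant is added to $f$, so they are bounded uniformly in $w$ and $f$. Also $\Cov(\bar{\mathsf I}'-\bar{\mathsf I})=U-U'\succeq0$.

Condition on the past up to time $i-1$. The It\^o isometry and orthogonality give the following conditional means, evaluated at $W_{i-1}$:
\begin{equation}\label{eq:means}
\begin{array}{ll}
\text{the $i$th summand of }\Gamma(f): & U-E,\\
\text{the eight summands of $\sum_j\Gamma_j$ in }[i-1,i]: & U'-E',\\
\xi_i\xi_i^\top: & E'+(U-U')+E,\\
\xi_i'\xi_i'^\top: & 2E.
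\end{array}
\end{equation}
For the first line, write $\bar c_i$ for the mean of $\widehat c_i$ over its auxiliary variables. The two terms of the summand have means $\E[\bar c_i\bar c_i^\top]+U$ and $\E[\bar c_i\bar c_i^\top]+E$. The second line is the same identity for each fine step, because $\mathsf I-\bar{\mathsf I}'$ and $F-\bar{\mathsf I}'$ are sums of eight martingale differences. All four quantities in \eqref{eq:means} are $\OL(1)$.

The matrix $\cQ(w)$ need not be positive semi-definite at a given point. The key fact is that its sum along the path nearly is.

\begin{lem}\label{lem:dom}
There is $J$, depending only on $m$, such that for all $n$ and all $1$-Lipschitz $f$,
\[
\Big(\sum_{i=0}^{n-1}\cQ(W_i)\Big)_-=\OL(n^{2/3}),\qquad \Gamma(f)_-=\OL(n^{2/3}).
\]
\end{lem}

\begin{proof}
\emph{Step 1: two seminorms.} Let $g:\R^m\to\mathbb C^{1\times m}$ be Lipschitz. Let $\|g\|_E^2$ be $E'(0)+2E(0)$ computed for $g$, with covariances read as mean squared moduli. Let $g^{\rm ev}(y)=(g(y)+g(-y))/2$ and
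\[
\|g\|_U^2=\E\big|Y-\E[Y\mid W_{1/8}]\big|^2,\qquad Y=\int_0^{1/8}g^{\rm ev}(W_t)dW_t,\quad W_0=0 .
\]
The integrals of $g^{\rm ev}$ and $g-g^{\rm ev}$ have opposite parity under $W\mapsto-W$, and so do their conditional means. They are therefore orthogonal after centring. Keeping only the first fine step shows that $\|g\|_U^2$ is at most $U'(0)$ computed for $g$. By linearity, for a unit vector $e\in\R^p$,
\begin{equation}\label{eq:Qlower}
e^\top\cQ(w)e\ge\|e^\top f(w+\cdot)\|_U^2-\|e^\top f(w+\cdot)\|_E^2 .
\end{equation}

Both seminorms vanish on affine functions, and each is the norm of a linear image of $g$ in a Hilbert space. Their squares are bounded by $\int|g|^2d\varrho$, for a finite measure $\varrho$ with finite moments of all orders. For $\|\cdot\|_U$ this is the It\^o isometry. For $\|\cdot\|_E$, note that if $\Delta\sim\cN(0,I)$ then $\bar P\sim\cN(0,4I)$ is independent of $P$. Hence, for $g(0)=0$,
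\begin{equation}\label{eq:noise}
\E\big|\widehat c(g,\Delta)-\E[\widehat c(g,\Delta)\mid\Delta]\big|^2\le\frac4J\,\E|g^\circ(P)|^2 .
\end{equation}
The right side is at most $C(\E|g(P)|^2+\sum_j|g(\mathsf e_j)|^2)$. The fine steps obey the same bound after a Gaussian shift and a rescaling.

\emph{Step 2: plane waves.} Let $g_\kappa(y)=e^{\mathrm i\kappa\cdot y}\mathbf c$, with $\kappa\in\R^m$ and a unit row vector $\mathbf c\in\mathbb C^{1\times m}$. For $g=g_\kappa-g_\kappa(0)$ we have $|g^\circ(y)|\le C\min\{1,|\kappa|^2\}(1+|y|)^2$. A shift multiplies $g_\kappa$ by a number of modulus one. So \eqref{eq:noise} gives
\[
\|g_\kappa\|_E^2\le C_mJ^{-1}\min\{1,|\kappa|^4\},
\]
where $C_m$ depends only on $m$.

We claim that $\|g_\kappa\|_U^2\ge c_m\min\{1,|\kappa|^4\}$ for some $c_m>0$. Since $g_\kappa^{\rm ev}=\cos(\kappa\cdot y)\mathbf c$, we may assume that $\mathbf c$ is real. By scaling we may replace $1/8$ by $1$, so that $Y=\int_0^1\cos(\kappa\cdot W_t)\mathbf c\,dW_t$.

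Let $\vartheta$ be deterministic with $\int_0^1\vartheta=0$ and $\int_0^1\vartheta^2=1$. Then $\int_0^1\vartheta(t)\mathbf c\,dW_t$ is standard Gaussian and independent of $W_1$. Its covariance with $Y$ is $\int_0^1\vartheta(t)e^{-|\kappa|^2t/2}dt$. Maximizing over $\vartheta$ shows that $\E|Y-\E[Y|W_1]|^2$ is at least the variance of $e^{-|\kappa|^2t/2}$ for uniform $t$. That variance is at least $|\kappa|^4e^{-|\kappa|^2}/48$. This proves the claim for $\kappa$ in any bounded set.

For large $\kappa$, note that $\E Y^2\ge1/2$. With $s=|\kappa|u\sqrt{1-u^2}$, formula \eqref{eq:bridge} gives
\[
|\E[Y\mid W_1]|\le2\int_0^1(|W_1|+s)e^{-s^2/2}du .
\]
By dominated convergence this tends to zero in $L^2$ as $|\kappa|\to\infty$. The claim follows.

Fix $J\ge4C_m/c_m$, so that $\|g_\kappa\|_E\le\frac12\|g_\kappa\|_U$ for all $\kappa$ and $\mathbf c$. For a Schwartz function $g$ and either seminorm, the Hilbert space valued Plancherel theorem gives
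\[
\int\|g(w+\cdot)\|^2dw=(2\pi)^{-m}\int\big\|y\mapsto e^{\mathrm i\kappa\cdot y}\hat g(\kappa)\big\|^2d\kappa .
\]
The left side is at most $\varrho(\R^m)\int|g|^2$. By density, for every Lipschitz $g\in L^2$,
\begin{equation}\label{eq:planch}
\int\|g(w+\cdot)\|_E^2dw\le\frac14\int\|g(w+\cdot)\|_U^2dw .
\end{equation}

\emph{Step 3: localization.} Fix $x\in\R^m$ and $s\ge1$. Let $g=e^\top(f(x+\cdot)-f(x))$ and $\chi=\gamma_s^{1/2}$. Then
\[
(\chi g)(w+y)=\chi(w)g(w+y)+(\nabla\chi(w)\cdot y)g(w)+\mathcal R(w,y),
\]
where
\[
\mathcal R(w,y)=\{\chi(w+y)-\chi(w)-\nabla\chi(w)\cdot y\}g(w)+\{\chi(w+y)-\chi(w)\}\{g(w+y)-g(w)\}.
\]
The $L^2$ norms of $\nabla\chi$, $\nabla^2\chi$ and $|w|\nabla^2\chi$ are at most $Cs^{-1/2}$, and $|g(w)|\le|w|$. By Taylor's formula, $\int|\mathcal R(w,y)|^2dw\le C(1+|y|)^6/s$. The term $(\nabla\chi(w)\cdot y)g(w)$ is linear in $y$, so both seminorms ignore it. Integrating against $\varrho(dy)$, we find that for either seminorm the functions $\|(\chi g)(w+\cdot)\|$ and $\chi(w)\|g(w+\cdot)\|$ differ by at most $Cs^{-1/2}$ in $L^2(dw)$. Applying \eqref{eq:planch} to $\chi g$ gives
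\[
\int\gamma_s(w)\|g(w+\cdot)\|_E^2dw\le\frac12\int\gamma_s(w)\|g(w+\cdot)\|_U^2dw+\frac Cs .
\]
By \eqref{eq:Qlower}, $(\gamma_s*\cQ)(x)\succeq-(C/s)I$ for every $x$.

\emph{Step 4: summation.} Take $s=\lceil n^{1/3}\rceil$. For $i\ge s$ the matrices $\cQ(W_i)-(\gamma_s*\cQ)(W_{i-s})$ are bounded. Along each residue class of $i$ modulo $s$ they are martingale differences. Their sum is therefore $\OL(s\sqrt{n/s})=\OL(n^{2/3})$. The terms $(\gamma_s*\cQ)(W_{i-s})$ sum to at least $-(Cn/s)I$, and the terms with $i<s$ contribute at most $Cs$. This proves the first assertion.

By \eqref{eq:means}, $\Gamma(f)=\sum_i(U-E)(W_i)+\OL(\sqrt n)$. Since $U-E\succeq\cQ$, the second assertion follows.
\end{proof}

\begin{lem}\label{lem:couple}
Algorithm \ref{alg:couple} costs $\cO(n)$. The input $\omega$ has exactly the law prescribed in Section \ref{sec:scheme}, and $\omega_1,\dots,\omega_4$ are independent with their prescribed laws. Moreover
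\[
\E|\cI_n(f;\omega)-\cI_n'(f)|^2\le Cn^{3/4}.
\]
\end{lem}

\begin{proof}
The algorithm stops at step 2 for only finitely many $n$, and for these the assertions are clear. Suppose that it does not stop there.

\emph{Laws and cost.} Condition on $\omega$ without $\zeta$. Then $H$ is fixed and the $\bar\xi_i$ are independent. They are centred, because $F_i$ and $A_i^*$ have the same conditional mean and the second term of \eqref{eq:trunc} restores the mean removed by truncation. By Lemma \ref{lem:gauss}, $\zeta$ is conditionally standard Gaussian.

Now condition instead on $\omega_{1:4}$ without $\zeta_{1:4}$. Then $H'$ is fixed and the $\bar\xi_i'$ are independent and symmetric. So $z'\sim\cN(0,H')$, and $\zeta_1,\dots,\zeta_5$ are conditionally independent standard Gaussian vectors. The cost also follows from Lemma \ref{lem:gauss}.

\emph{Error.} Put $Y=\sum_i(A_i-F_i)+z-z'$. Then
\[
\cI_n(f;\omega)-\cI_n'(f)=Y+\big(\Gamma(f)_+^{1/2}-H^{1/2}\big)\zeta+\sqrt{2\lambda}\,\zeta_5 .
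\]
The last two terms have second moment at most $C\lambda=Cn^{3/4}$. Since $H,H'=\OL(n)$ and the $A_i-F_i$ are martingale differences, $Y=\OL(\sqrt n)$.

Let $Q=\sum_i\xi_i\xi_i^\top$ and $Q'=\sum_i\xi_i'\xi_i'^\top$. By \eqref{eq:means}, both $\Gamma(f)-Q$ and $\sum_j\Gamma_j-Q'$ equal $\sum_{i<n}\cQ(W_i)+\OL(\sqrt n)$. We apply Lemma \ref{lem:dom} to $f$ and, conditionally on the earlier blocks, to each $f_j$. This gives
\begin{equation}\label{eq:HH}
(H-Q)-(H'-Q')=\OL(n^{2/3}),
\end{equation}
and it shows that the negative parts of $H-Q-2\lambda I$ and $H'-Q'-2\lambda I$ are $\OL(n^{2/3})$. By Markov's inequality, $H-Q\succeq\lambda I$ and $H'-Q'\succeq\lambda I$ except with probability $\cO(1/n)$.

By Gaussian tail bounds, $\bar\xi_i=\xi_i$ and $\bar\xi_i'=\xi_i'$ for all $i$, except with probability $\cO(1/n)$. We also have $\beta=C_1n^{-3/8}\log(n)^2$ and $\E\log(2\|H\|/\lambda)\le C\log n$, and the same for $H'$. Lemma \ref{lem:gauss} now gives an event $\mathcal B$ with $\PP(\mathcal B)\le Cn^{-1/3}$ outside which
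\[
Y=\sum_i(A_i-F_i+\xi_i-\xi_i')+\big\{(H-Q)^{1/2}-(H'-Q')^{1/2}\big\}\sN .
\]
Every term of the sum is zero. By \eqref{eq:sqrt}, \eqref{eq:HH} and H\"older's inequality,
\[
\E|Y|^2\le Cn^{2/3}+(\E|Y|^8)^{1/4}\,\PP(\mathcal B)^{3/4}\le Cn^{3/4}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:stab}
Let $f,\tilde f:\R^m\to\R^{m\times m}$ be $\Lambda$-Lipschitz with $|f(w)-\tilde f(w)|\le\delta(1+|w|^2/n)$ for all $w$. Then $\E\,\cI_n(f;\omega)=0$, $\cI_n(f;\omega)=f(0)W_n+\OL(\Lambda n)$, and
\[
\E|\cI_n(f;\omega)-\cI_n(\tilde f;\omega)|^2\le C(n\delta^2+\Lambda^2n^{2/3}).
\]
\end{lem}

\begin{proof}
The $A_i-f(0)\Delta_i$ are martingale differences of size $\OL(\Lambda\sqrt n)$, and $\Gamma(f)=\OL(\Lambda^2n)$. This gives the first two assertions.

The term $A_i$ is a linear combination of finitely many values of $f$, at points that are $\OL(\sqrt n)$ and with coefficients that are $\OL(1)$. So the two sums $\sum_iA_i$ differ by $\OL(\delta\sqrt n)$.

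For the Gaussian terms, stack $f$ on top of $\tilde f$ and let $\boldsymbol\Gamma$ be the resulting $2m\times2m$ matrix in \eqref{eq:I}. Its diagonal blocks are $\Gamma(f)$ and $\Gamma(\tilde f)$. By Lemma \ref{lem:dom} and homogeneity, $\nu=\|\boldsymbol\Gamma_-\|$ satisfies $\E\nu\le C\Lambda^2n^{2/3}$. Let $X$ and $\tilde X$ be the first and last $m$ rows of $(\boldsymbol\Gamma+\nu I)^{1/2}$. Then
\[
XX^\top=\Gamma(f)+\nu I,\qquad \tilde X\tilde X^\top=\Gamma(\tilde f)+\nu I,\qquad |X-\tilde X|^2=\tr\Gamma(f-\tilde f)+2m\nu .
\]
Comparing eigenvalues gives $\|(XX^\top)^{1/2}-\Gamma(f)_+^{1/2}\|^2\le\nu$, and the same for $\tilde f$. Dropping the negative terms in \eqref{eq:I} gives $\E\tr\Gamma(f-\tilde f)\le Cn\delta^2$. By \eqref{eq:AY},
\[
\E|\Gamma(f)_+^{1/2}-\Gamma(\tilde f)_+^{1/2}|^2\le C(n\delta^2+\E\nu).\qedhere
\]
\end{proof}

\subsection{Multilevel Rates}

\begin{lem}\label{lem:unit}
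Let $(a,\sigma)$ satisfy the bounds in (A1). Let $Z^l(x)$ be the result of $4^l$ blocks at level $l$, started at $x$.
\begin{enumerate}
\item For $q\in\{2,4\}$, $\E(1+|Z^l(x)|)^q\le C(1+|x|)^q$. The exact solution $Z_1^{x'}$ started at $x'$ can be coupled so that $\E|Z^l(x)-Z_1^{x'}|^2\le C|x-x'|^2+C\tau(1+|x|)^2$.
\item The coupling of Section \ref{sec:coupling} has the correct marginals, costs $\cO(h_l^{-1})$ and satisfies
\[
\E|Z^l(x)-Z^{l+1}(x')|^2\le C|x-x'|^2+Cv_l(1+|x|+|x'|)^2 .
\]
\item Let $(\tilde a,\tilde\sigma)$ satisfy the same bounds, with $|a(z)-\tilde a(z)|+|\sigma(z)-\tilde\sigma(z)|\le\delta(1+|z|)^2$ for all $z$. If both chains use the same inputs, then
\[
\E|Z^l(x)-\tilde Z^l(x')|^2\le C|x-x'|^2+C(v_l+\delta^2)(1+|x|+|x'|)^4 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
We use the following standard fact. Suppose that the increments $\delta_j=e_{j+1}-e_j$ of an adapted error sequence satisfy, given the past,
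\begin{equation}\label{eq:rec}
|\E\delta_j|\le C\tau(|e_j|+\beta_j),\qquad \E|\delta_j|^2\le C\tau(|e_j|^2+\beta_j^2).
\end{equation}
Then $\E|e_{j+1}|^2\le(1+C\tau)\E|e_j|^2+C\tau\E\beta_j^2$, and so $\E|e_{1/\tau}|^2\le C|e_0|^2+C\max_j\E\beta_j^2$.

\emph{Part 1.} The function $f_x^l$ is $K^2(1+|x|)$-Lipschitz. By Lemma \ref{lem:stab},
\begin{equation}\label{eq:euler}
S_l(x;\omega)=x+\tau a(x)+\sqrt h\sigma(x)W_n+\mathcal R,\quad \mathcal R=\OL\big(\tau(1+|x|)\big),\quad |\E\mathcal R|\le C\tau^{3/2}(1+|x|).
\end{equation}
Expanding the power gives $\E(1+|S_l(x;\omega)|^2)^{q/2}\le(1+C\tau)(1+|x|^2)^{q/2}$, and the moment bounds follow. Compare the chain with the Euler scheme of step $\tau$ that is driven by the increments $\sqrt hW_n$. Then \eqref{eq:rec} holds with $\beta_j$ equal to $\sqrt\tau$ times one plus the norm of the current state. The strong order $1/2$ of the Euler scheme and the mean square Lipschitz dependence of $Z_1^x$ on $x$ complete this part.

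\emph{Part 3.} Put $e=|x-x'|+\delta(1+|x'|)^2$. Since $hn\le1$,
\[
|f^l_x(w)-\tilde f^l_{x'}(w)|\le Ch^{-1/2}e\,(1+|w|^2/n).
\]
The drift terms differ by $\OL(\tau e)$, and $h^2n^{3/4}=\tau v_l$. Hence, by Lemma \ref{lem:stab}, the vector $Y=S_l(x;\omega)-\tilde S_l(x';\omega)-(x-x')$ satisfies
\begin{equation}\label{eq:onestab}
|\E Y|\le C\tau e,\qquad \E|Y|^2\le C\tau\big\{e^2+v_l(1+|x|+|x'|)^2\big\}.
\end{equation}
Now apply \eqref{eq:rec} and part 1.

\emph{Part 2.} By Lemma \ref{lem:couple}, the inputs of each chain have their prescribed law given the past of both chains. This gives the marginals and the cost.

First let both chains start a block at $x$. Let $x_0=x$, $x_j=S_{l+1}(x_{j-1};\omega_j)$ and $\bar x_j=x+\sqrt h\sigma(x)W_{jn/4}$. By \eqref{eq:euler}, for $j\le4$,
\[
e_j:=|x_j-\bar x_j|+\sqrt\tau|x_j-x|=\OL\big(\tau(1+|x|)\big).
\]
Put $h'=h/8$. For $f=f_x^l$, the functions in $\cI_n'(f)$ are $f_j(w)=h'^{-1/2}\sigma(\bar x_{j-1}+\sqrt{h'}\sigma(x)w)$. Therefore
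\[
|f_j(w)-f^{l+1}_{x_{j-1}}(w)|\le Ch^{-1/2}e_{j-1}\big(1+|w|^2/(2n)\big).
\]
Apply Lemma \ref{lem:stab} conditionally on $\omega_{1:j-1}$, and Lemma \ref{lem:couple} together with the positive homogeneity of $\cI_n$. This gives
\[
\E\Big|h\,\cI_n(f_x^l;\omega)-h'\sum_{j=1}^4\cI_{2n}(f^{l+1}_{x_{j-1}};\omega_j)\Big|^2\le C(\tau^3+\tau v_l)(1+|x|)^2 ,
\]
and the vector inside has mean zero.

The coarse drift term and the sum of the fine drift terms both equal $\tau a(x)+\OL(\tau^{3/2}(1+|x|))$. With $\Xi$ an independent copy of $\Xi_0$, their means are
\[
\int_0^\tau\E a(x+\sigma(x)B_s)ds=\frac\tau4\sum_{j=0}^3\E a\big(\bar x_j+\tfrac12\sqrt\tau\sigma(x)\Xi\big)
\quad\text{and}\quad
\frac\tau4\sum_{j=0}^3\E a\big(x_j+\tfrac12\sqrt\tau\sigma(x_j)\Xi\big).
\]
These differ by at most $C\tau\sum_j\E e_j$. Since $\tau^2\le v_l$, we conclude that
\begin{equation}\label{eq:cons}
|\E[S_l(x;\omega)-x_4]|\le C\tau v_l^{1/2}(1+|x|),\qquad \E|S_l(x;\omega)-x_4|^2\le C\tau v_l(1+|x|)^2 .
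\end{equation}

When the chains start a block at $x$ and $x'$, insert the point $S_l(x';\omega)$. Then \eqref{eq:onestab} with $\delta=0$ and \eqref{eq:cons} at $x'$ give \eqref{eq:rec} with $\beta_j=v_l^{1/2}(1+|x|+|x'|)$, evaluated at the current states. Part 1 completes the proof.
\end{proof}

We next record some properties of \eqref{eq:spline}. The function $F^r$ is $C$-Lipschitz, because $|F|\le C/r$ on its support. The translates of $\mathsf b$ sum to one, so the translates of each of its derivatives sum to zero. We may therefore subtract $F^r(x)$ from every coefficient before estimating at $x$. This gives $|\tilde F-F^r|\le Cr$ and
\begin{equation}\label{eq:splineb}
|\tilde F(x)-F(x)|\le Cr(1+|x|)^2,\qquad |\nabla^i\tilde F|\le Cr^{1-i}\quad(1\le i\le j_0+1).
\end{equation}
In addition $0\le\tilde G_k\le K$ and $|\tilde a|+|\tilde\sigma|\le C/r$. For small $r$ all these functions are supported in $\{|x|<3/r\}$. In particular the surrogate satisfies the bounds in (A1--2), uniformly in $r$.

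\begin{lem}\label{lem:rates}
Under (A1--2), a coupled pair $(\Psi^l,\Psi^{l+1})$ costs $\cO(h_l^{-1})$ and
\[
\E|\Psi^{l+1}-\Psi^l|^2\le Cv_l,\qquad |\E\Psi^l-\E\Psi|^2\le Cv_l .
\]
Under (A1--3) the same holds for $\tilde\Psi$. Moreover $(\Psi^l,\tilde\Psi^l)$ costs $\cO(h_l^{-1})$ and
\[
\E|\Psi^l-\tilde\Psi^l|^2\le C(r^2+v_l).
\]
\end{lem}

\begin{proof}
Condition on $\theta$, $X_0$ and the clock. There are at most $L_T+T$ pieces of positive length. Iterating Lemma \ref{lem:unit}, the mean square distance between the two levels at any observation time is at most $Ce^{CL_T}v_l(1+|X_0|)^2$. The functional $\Psi$ is Lipschitz in the states at these times. So the first bound and the cost follow from \eqref{eq:exp} and (A2). In the same way, part 1 of Lemma \ref{lem:unit} gives $\E\Psi^l\to\E\Psi$. Hence $|\E\Psi^l-\E\Psi|\le C\sum_{j\ge l}v_j^{1/2}\le Cv_l^{1/2}$.

Now consider the rounded clock. By construction $\delta_k=\hat D_k-D_{\hat L_k}$ lies in $[0,k\rho]$. We claim that
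\begin{equation}\label{eq:sandwich}
L_{k-T\rho}\le\hat L_k\le L_k .
\end{equation}
If $\hat D_{k-1}<k$, this holds because $\hat L_k=L_{k-\delta_{k-1}}$. Otherwise $\hat L_k=\hat L_{k-1}\le L_k$ by induction, and $D_{\hat L_k}\ge k-T\rho$. This gives the lower bound, as $D$ is strictly increasing. In particular $\sum_k\tilde\ell_k\le L_T$, so the first paragraph applies to $\tilde\Psi$.

Both clocks are determined by the passages of $D$ over the increasing levels $1-\delta_0,1,2-\delta_1,2,\dots$ Each level is known once the previous ones have been passed. So the two clocks can be sampled together from at most $2T$ draws of a pair $(L_t,D_{L_t})$ with $t\le1$.

By \eqref{eq:sandwich},
\[
\sum_k|\ell_k-\tilde\ell_k|\le2\sum_k(L_k-L_{k-T\rho})+Tr^2(1+L_T^3).
\]
By the Cauchy--Schwarz inequality, (A3) and \eqref{eq:exp},
\[
\E\big[e^{CL_T}(L_k-L_{k-T\rho})\big]\le\E[L_Te^{2CL_T}]^{1/2}(KT\rho)^{1/2}\le Cr^2 .
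\]
Also $|\theta-\tilde\theta|+|X_0-\tilde X_0|\le Cr(1+|V|)^2$ and $|X_0|+|\tilde X_0|\le C(1+|V|)$.

Corresponding pieces of $\ell_k$ and $\tilde\ell_k$ differ in length by at most $|\ell_k-\tilde\ell_k|$. By (A3) and \eqref{eq:splineb}, part 3 of Lemma \ref{lem:unit} applies to them with $\delta=C\{r(1+|V|)^2+|\ell_k-\tilde\ell_k|^{1/2}\}$. Iterate over at most $2L_T+T$ pieces, and use (A3) and \eqref{eq:splineb} again for $\varphi$ and the $G_\theta(\cdot,y_k)$. This gives
\[
\E\big[|\Psi^l-\tilde\Psi^l|^2\mid V,D\big]\le Ce^{CL_T}(1+|V|)^8\Big(v_l+r^2+\sum_k|\ell_k-\tilde\ell_k|\Big).
\]
Taking expectations completes the proof, since $V$ and $D$ are independent.
\end{proof}

\subsection{The Expectation of the Surrogate}

\begin{lem}\label{lem:galerkin}
Assume (A1--3) and let $r$ be small. A number $\mathsf c_r$ with $|\mathsf c_r-\E\tilde\Psi|\le Cr^{6d}$ can be computed deterministically at cost $\cO(r^{-11d})$.
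\end{lem}

\begin{proof}
The vector $\tilde V$ takes $\cO(r^{-2d})$ values, whose probabilities are known. Fix one of them. The process $\tilde Z$ does not move outside $\{|x|<3/r\}$. So if $\tilde X_0\notin[-4/r,4/r]^m$, then $\tilde\Psi=0$. Otherwise $\tilde Z$ stays in this cube, which we regard as a torus with normalized Lebesgue measure.

Let $\mathcal L$ and $\mathsf P_t$ be the generator and semigroup of $\tilde Z$. Let $\Pi$ be the orthogonal projection onto the real trigonometric polynomials with frequencies $|\kappa|_\infty\le r^{-2}$. Their number is $M\le Cr^{-3m}$. Put $\sA=\Pi\mathcal L\Pi$, so that $\|\sA\|\le Cr^{-6}$.

\emph{Stability.} We use an energy estimate of the type found in \cite{LL}. For a column $s$ of $\tilde\sigma$ and a smooth $u$, integration by parts gives
\[
\int u\,s^\top(\nabla^2u)s=-\int(s\cdot\nabla u+u\dv s)^2+\frac12\int u^2\big\{(\dv s)^2+\tr((\nabla s)^2)\big\}.
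\]
Also $\int u\,\tilde a\cdot\nabla u=-\frac12\int u^2\dv\tilde a$. Only first derivatives of the coefficients appear. Hence $\int u\mathcal Lu\le C\int u^2$ and $\|e^{t\sA}\|\le e^{Ct}$, uniformly in $r$.

\emph{Regularity.} Write $[u]=\max_{i\le j_0}r^i\sup|\nabla^iu|$. By \eqref{eq:splineb}, the coefficients of the SDE for $\tilde Z/r$ have derivatives of orders $1$ to $j_0+1$ that are bounded uniformly in $r$. For such an SDE the flow is $j_0$ times differentiable, and for $t\le1$ the moments of its derivatives are bounded in terms of these bounds alone \cite[Section 4.6]{Kun}. By the chain rule and the semigroup property, $[\mathsf P_tu]\le Ce^{Ct}[u]$. Clearly $[\tilde G_ku]\le C[u]$.

\emph{Accuracy.} Parseval's identity and the Cauchy--Schwarz inequality give
\[
\|(1-\Pi)u\|_{L^2}+\|\mathcal L(1-\Pi)u\|_{L^2}\le Cr^{j_0-6}[u],\qquad \sup|(1-\Pi)u|\le Cr^{j_0-3m/2}[u].
\]
We have $\frac d{dt}\Pi\mathsf P_tu=\sA\Pi\mathsf P_tu+\Pi\mathcal L(1-\Pi)\mathsf P_tu$. By Duhamel's formula,
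\begin{equation}\label{eq:duh}
\|\mathsf P_tu-e^{t\sA}\Pi u\|_{L^2}\le Ce^{Ct}r^{j_0-6}[u].
\end{equation}
Let $i_0=\lceil(j_0+10)\log_2(1/r)\rceil$ and $\delta=2^{-i_0}r^2$. For multiples $t$ of $r^2$ put $\mathsf E_t=(I+\delta\sA)^{t/\delta}$. As $\delta\|\sA\|^2\le Cr^{j_0}$, a telescoping sum gives $\|\mathsf E_t-e^{t\sA}\|\le Ce^{Ct}r^{j_0}$. So $\|\mathsf E_t\|\le Ce^{Ct}$, and \eqref{eq:duh} also holds with $\mathsf E_t$ in place of $e^{t\sA}$.

Given the durations, put $u_T=\bar u_T=1$ and
\[
u_{k-1}=\mathsf P_{\tilde\ell_k}(\tilde G_ku_k),\qquad \bar u_{k-1}=\mathsf E_{\tilde\ell_k}\Pi(\tilde G_k\bar u_k).
\]
The conditional mean of $\tilde\Psi$ is $\varphi(\tilde\theta)u_0(\tilde X_0)$. By backward induction, $[u_k]\le Ce^{CL_T}$ and $\|u_k-\bar u_k\|_{L^2}\le Ce^{CL_T}r^{j_0-6}$. On the range of $\Pi$, the supremum norm is at most $\sqrt M$ times the $L^2$ norm. Hence
\[
\sup|u_0-\bar u_0|\le Ce^{CL_T}r^{j_0-6-3m/2}\le Ce^{CL_T}r^{6d}.
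\]
Let $\mathsf c_r$ be the expectation of $\varphi(\tilde\theta)\bar u_0(\tilde X_0)\one\{\tilde X_0\in[-4/r,4/r]^m\}$ over $\tilde V$ and the clock. The error bound follows from \eqref{eq:exp}.

\emph{Cost.} The entries of $\sA$ and $\Pi\tilde G_k\Pi$ are formed from $\cO(M)$ Fourier coefficients of piecewise polynomials on $\cO(r^{-2m})$ cells. They are found in closed form at cost $\cO(M^2)$. The matrix $\mathsf E_{r^2}$ takes $i_0$ squarings, at cost $\cO(M^3/r)$.

By the Markov property of the rounded clock, the vectors $\mathbf w_k(x)=\E[\bar u_k\mid\hat D_k\wedge T=x]$ satisfy
\[
\mathbf w_{k-1}(x)=\sum_{x',t}\PP\big(\hat D_k\wedge T=x',\ \tilde\ell_k=t\mid\hat D_{k-1}\wedge T=x\big)\,\mathsf E_t\Pi\big(\tilde G_k\mathbf w_k(x')\big).
\]
There are $\cO(r^{-4})$ values of $x$ and of $x'$, and $\cO(r^{-3})$ values of $t$. The vectors on the right cost $\cO(r^{-7}M^2)$ in total, by repeated multiplication with $\mathsf E_{r^2}$. The sums cost $\cO(r^{-11}M)$. Since $m\le d-1$ and $d\ge2$, the cost over all values of $\tilde V$ is at most
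\[
Cr^{-2d}\big(r^{-9m-1}+r^{-6m-7}+r^{-3m-11}\big)\le Cr^{-11d}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The controlled estimator of $\sm(\varphi)$ has mean $\mathsf c_r+\E\Psi^{l_1}-\E\tilde\Psi^{l_1}$, because all couplings have exact marginals. By Lemmas \ref{lem:rates} and \ref{lem:galerkin}, its squared bias is at most $C(v_{l_1}+r^{12d})$. By independence and Lemma \ref{lem:rates}, its variance is at most
\[
C\frac{r^2+v_{l_0}}{N_{l_0}}+C\sum_{l=l_0+1}^{l_1}\frac{v_l}{N_l}.
\]
The basic estimator is treated in the same way, using that $\Psi^{l_0}$ is bounded. The same lemmas give the costs, and all of this applies to $\sm(1)$ as well.

Treating the cases $\widehat\sm(1)\ge\sm(1)/2$ and $\widehat\sm(1)<\sm(1)/2$ separately gives
\[
|\widehat\pi(\varphi)-\pi(\varphi)|\le\frac{2|\widehat\sm(\varphi)-\sm(\varphi)|+4K|\widehat\sm(1)-\sm(1)|}{\sm(1)} .
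\]
This proves the two MSE bounds. The statements in terms of $\epsilon$ follow from \eqref{eq:cost}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Take $\sigma=0$ and binary observations, with $G_\theta(\cdot,y_k)=1/2$ for $k\ge2$. In each part we construct models indexed by $s\in\{-1,1\}^N$.

For part 1 take $a=0$ and $N=j^d$. Split $[1/2,1]^d$ into $N$ equal cubes, and let $g_i(z)$ be the distance from $z=(\theta,x)$ to the complement of the $i$th cube. Put
\[
G_\theta(x,y_1)=\frac12+\sum_{i=1}^Ns_i\big\{g_i(z)-g_i(-z)\big\}.
\]
This function is $1$-Lipschitz with values in $[1/4,3/4]$. By symmetry $\sm(1)$ does not depend on $s$. Hence $\pi(\varphi)=\sum_is_iw_i$ with $w_i\ge cN^{-1-1/d}$.

For part 2 take $G_\theta(x,y_1)=\frac12+\frac14\tanh x_1$. Let $a_\theta=\operatorname{sgn}(\theta_1)s_i\mathsf e_1$ when $|\theta_1|$ lies in the $i$th of $N$ equal subintervals of $[1/2,1]$, and let $a_\theta=0$ otherwise. On the $i$th set the likelihood of $y_1$ is $\frac12+c'\operatorname{sgn}(\theta_1)s_i$, where $c'=\frac14\E\tanh(X_0\cdot\mathsf e_1+L_1)>0$. Again $\sm(1)$ does not depend on $s$, and $\pi(\varphi)=\sum_is_iw_i$ with $w_i\ge c/N$.

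In both parts an evaluation reveals at most one sign. Let the signs be independent and uniform. Given the random numbers of the algorithm and the signs revealed to it, the remaining signs are still independent and uniform. So if it makes at most $n$ evaluations in expectation on every model, its average MSE is at least $(N-n)\min_iw_i^2$. Choose an admissible $N$ with $2n\le N\le C(n+1)$. Then $\epsilon^2\ge c(n+1)^{-1-2/d}$ in part 1, and $\epsilon^2\ge c/(n+1)$ in part 2.
\end{proof}

\end{document}
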